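# The Cost of Online Standardisation in Sequential Hermite Series Quantile Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quantile algorithm of Stephanou, Varughese and Macdonald standardises each observation by the running mean and standard deviation before it updates a set of Hermite coefficients. The existing theory omits this step. We determine its cost for i.i.d. observations that have a finite mean and a density $f$ with $(1+|x|)f(x)$ bounded. We prove that the uniform error of the distribution function estimate is, in probability, at least of order $\sqrt{\hat\kappa_n/n}$, where $\hat\kappa_n$ is the sample kurtosis. This bound holds simultaneously for every number of terms, and it is attained once the number of terms is large enough. It follows that the estimator can be made uniformly consistent if and only if the distribution is in the domain of attraction of the normal law. Strong uniform consistency is possible if and only if the variance is finite, and the root-$n$ rate if and only if the fourth moment is finite. For the untruncated estimator, at a quantile where $f$ is positive and locally Lipschitz, we find the exact loss of efficiency that remains under four moments. Two further running averages remove this loss under a moment of order $8/3$, and for the modified estimator this order cannot be lowered.

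## 1. Introduction

An online quantile algorithm sees each observation once and keeps a small summary of the stream. Sketches such as that of [6] summarise ranks. Stephanou, Varughese and Macdonald [1] proposed to keep the first $N+1$ Hermite coefficients of the data instead. These are running averages, and they yield an estimate of the cumulative distribution function (CDF), and hence of any quantile, at any time.

The natural benchmark is the empirical distribution function $F_n$. For every $F$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [5] gives
$$E\|F_n-F\|_\infty^2\le C/n .$$
For the Hermite estimator on the half line, [1] obtains a mean squared error of order $n^{-2r/(2r+1)}$ under a moment condition and the smoothness condition $(x-\frac{d}{dx})^rf\in L_2$. It also states rates for power-law distributions. Rates on the real line are given in [2], and asymptotic normality is proved in [4].

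These results concern coefficients computed from the raw observations. The algorithm used in practice has one more step: each observation is first standardised by the running mean and standard deviation. This step is used in the simulations of [1] and is the default in the package `hermiter` [3]. Both papers note that it biases the coefficients, but to our knowledge its effect has not been quantified.

With two passes through the data, standardising is undone exactly at the end, and the untruncated estimator is $F_n$. With one pass, each observation is stored on the scale in force when it arrived, and all are read back on the final scale. A large observation changes the scale of its successors but not that of its predecessors.

In this article we show that the resulting error has exact order $\sqrt{\hat\kappa_n/n}$, under condition (A) of section 2.2. No choice of $N$ does better, even one made with knowledge of $F$. This gives necessary and sufficient conditions for consistency, strong consistency and the root-$n$ rate. It also shows that the power-law rates stated in [1] do not in general carry over to the standardised algorithm.

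The standardised observations are close relatives of the recursive residuals of Brown, Durbin and Evans [7]. The logarithmic weights (6) below are familiar from West's analysis of averages involving recursively estimated parameters [8], and our variance calculation in Theorem 4(a) is of that type. Our condition for consistency is the one found by Giné, Götze and Mason [9] for asymptotic normality of Student's statistic. The main new ingredient is a lower bound that needs neither a variance nor regularly varying tails. It tests the estimate against a Fejér-type kernel in the Hermite span and then uses the randomness of the order of arrival.

Section 2 contains definitions and preliminary facts. Section 3 treats the CDF estimate and section 4 the quantile estimate. We conclude in section 5. The truncation bounds needed to attain the rate with finite $N$ are in appendix A.

## 2. Background

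### 2.1 Hermite Functions

The functions $h_k(z)=(2^kk!\sqrt\pi)^{-1/2}e^{-z^2/2}H_k(z)$ form an orthonormal basis of $L_2$. They satisfy $h_k''=(z^2-2k-1)h_k$ and
$$h_k'=\sqrt{\tfrac k2}\,h_{k-1}-\sqrt{\tfrac{k+1}2}\,h_{k+1},\qquad zh_k=\sqrt{\tfrac k2}\,h_{k-1}+\sqrt{\tfrac{k+1}2}\,h_{k+1};\tag{1}$$
see [14]. We shall use
$$\|g\|_W^2:=\|g'\|_2^2+\|zg\|_2^2=\sum_k(2k+1)\langle g,h_k\rangle^2,\qquad \|g\|_\infty^2\le\|g\|_2\|g'\|_2 .\tag{2}$$
The sum $K_N(z)=\sum_{k\le N}h_k(z)^2$ is the maximum of $g(z)^2$ over unit vectors in the span of $h_0,\dots,h_N$. Hence (2) gives $K_N\le\sqrt{2N+1}$.

**Proposition 1.** *There are smooth even functions $\psi_k$, $k=0,1,\dots,\infty$, which decrease from $1$ to $0$ on $[0,\infty)$ and have $\psi_k'\ne0$ almost everywhere, such that:*

1. *for finite $k$, the function $\phi_k(z)=\psi_k(\sqrt{k+1}\,z)$ lies in the span of $h_0,\dots,h_{4k}$, and $\phi_0(z)=e^{-z^2/2}$;*
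2. *$\psi_k'\to\psi_\infty'$ in $L_1$.*

*Proof.* The Laguerre polynomials $L_j$ are orthonormal for the weight $e^{-t}$, and $L_k^{(1)}=L_0+\dots+L_k$. Put
$$\psi_k(y)=\frac1{k+1}\int_{y^2/(2k+2)}^\infty e^{-t}L_k^{(1)}(t)^2\,dt .$$
Then $\psi_k(0)=1$, and $\phi_k$ is $e^{-z^2/2}$ times a polynomial of degree $4k$.

By [14, Theorem 8.1.3], $k^{-1}L_k^{(1)}(v/k)\to v^{-1/2}J_1(2\sqrt v)$ locally uniformly. Thus $\psi_k'(y)\to-2J_1(\sqrt2y)^2/y$. This is the derivative of $\psi_\infty(y)=J_0(\sqrt2y)^2+J_1(\sqrt2y)^2$. All these derivatives have $L_1$ norm $2$, so Scheffé's lemma gives convergence in $L_1$. ∎

### 2.2 Standardising the Observations

Let $X_1,X_2,\dots$ be i.i.d. with CDF $F$ and density $f$. Throughout we assume
$$E|X|<\infty,\qquad \sup_x\,(1+|x|)f(x)<\infty.\tag{A}$$
The second condition holds for every bounded density with monotone tails. Let $\mu$ be the mean and $\sigma\in(0,\infty]$ the standard deviation.

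As in [1, appendix A.1], let $m_i$ and $s_i$ be the mean and standard deviation (with divisor $i-1$) of $X_1,\dots,X_i$. We set $s_1=1$. Almost surely $m_i\to\mu$, $s_i\to\sigma$ and $\inf_is_i>0$. The algorithm computes
$$Z_i=\frac{X_i-m_i}{s_i},\qquad \hat a_k=\frac1n\sum_{i=1}^nh_k(Z_i),$$
and returns
$$\hat F_N(x)=\hat G_N\Big(\frac{x-m_n}{s_n}\Big),\qquad \hat G_N(z)=\sum_{k=0}^N\hat a_k\int_{-\infty}^zh_k .$$
We also allow $N=\infty$, by which we mean that $\hat G_\infty$ is the empirical distribution function $G_n$ of $Z_1,\dots,Z_n$. We call this the *untruncated* estimator. The $Z_i$ are almost surely distinct, because $Z_1=0$, $|Z_2|=2^{-1/2}$, and for $i\ge3$ the variable $Z_i$ is strictly increasing in $X_i$.

Write $T_i(z)=F(m_i+s_iz)$ and $\bar T_n=n^{-1}\sum_{i\le n}T_i$. The error of the estimate is
$$e_n(N)=\|\hat F_N-F\|_\infty=\|\hat G_N-T_n\|_\infty .$$
The alternative estimator of [1, section 3.1] adds a jump of size $1-\hat F_N(\infty)$ at $m_n$. Since $F$ is continuous, its uniform error lies between $e_n(N)/3$ and $2e_n(N)$. Our results on $e_n(N)$ therefore apply to it too.

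### 2.3 Sample Kurtosis and the Order of Arrival

For a given $n$ define
$$y_j=\frac{n(X_j-m_n)^2}{\sum_{l\le n}(X_l-m_n)^2},\qquad u_i=\frac1i\sum_{j\le i}y_j,\qquad \hat\kappa_n=\frac1n\sum_{j\le n}y_j^2,\qquad \rho_n=\sqrt{\hat\kappa_n/n}.$$
Thus $\hat\kappa_n$ is the sample kurtosis, $u_n=1$ and $n^{-1/2}\le\rho_n\le1$. We write $A_n=O_P(B_n)$ if $A_n/B_n$ is bounded in probability, also when $B_n$ is random, and similarly for $o_P$.

Recall that $X$ is in the domain of attraction of the normal law (DAN) exactly when $t\mapsto E[X^2\mathbf 1\{|X|\le t\}]$ is slowly varying. By O'Brien's theorem [10], this is equivalent to
$$R_n=\max_{i\le n}X_i^2\Big/\sum_{i\le n}X_i^2\to0\quad\text{in probability.}$$

**Proposition 2.** *Almost surely $1+s_n^2=O(\hat\kappa_n)$, and $1+s_n^2=o(\hat\kappa_n)$ if $EX^4=\infty$. Moreover, $\rho_n\to0$ in probability if and only if $X$ is in the DAN.*

*Proof.* If $\sigma<\infty$, the claims follow from the strong law and $\rho_n^2\le\max_jy_j/n\to0$.

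Let $\sigma=\infty$ and $M_j=n^{-1}\sum_i|X_i|^j$. Since $m_n$ is bounded and $M_2\to\infty$, we have $s_n^2\sim M_2$ and $\hat\kappa_n\sim M_4/M_2^2$. For any $t>0$, Hölder's inequality gives
$$M_2\le t^2+M_4^{1/3}\Big(\frac1n\sum_i|X_i|\mathbf 1\{|X_i|>t\}\Big)^{2/3}.$$
Letting $n$ and then $t$ tend to infinity shows that $s_n^2/\hat\kappa_n\sim M_2^3/M_4\to0$. The last claim follows from $R_n^2\le M_4/(nM_2^2)\le R_n$. ∎

Let $\mathcal E_i$ be the $\sigma$-field generated by the unordered set $\{X_1,\dots,X_i\}$ and by $X_{i+1},\dots,X_n$. These $\sigma$-fields decrease in $i$. Given $\mathcal E_n$, the order of arrival is uniformly random. Given $\mathcal E_i$, the variable $Z_i$ has CDF $F_i(m_i+s_iz)$, where $F_i$ is the empirical CDF of the first $i$ observations. Also $Z_i$ is $\mathcal E_{i-1}$-measurable.

Both $m_i$ and $u_i$ are reverse martingales. Doob's inequality and the variance formula for sampling without replacement give
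$$E\Big[\max_{j\le i\le n}(m_i-m_n)^2\,\Big|\,\mathcal E_n\Big]\le\frac{4s_n^2}j,\qquad E\Big[\max_{j\le i\le n}(u_i-1)^2\,\Big|\,\mathcal E_n\Big]\le\frac{4\hat\kappa_n}j .\tag{3}$$

Differentiating in $m$ and $\log s$ and using (A), we obtain
$$\|F(m+s\,\cdot)-F(m'+s'\,\cdot)\|_\infty\le C|m-m'|+C(1+|m'|)\,|\log(s/s')| .\tag{4}$$
Put $Q_u(z)=F(m_n+s_n\sqrt u\,z)$, so that $Q_1=T_n$. For $i\ge2$,
$$\frac{s_n^2u_i}{s_i^2}=\frac n{n-1}\Big[\frac{i-1}i+\frac{(m_i-m_n)^2}{s_i^2}\Big],$$
and the logarithm of this has modulus at most $2/i+|m_i-m_n|/s_i$. Two CDFs differ by at most one. Hence there is an almost surely finite $\Lambda$, not depending on $i$, $n$ or $u$, such that
$$\|T_i-Q_{u_i}\|_\infty\le\Lambda\big(|m_i-m_n|+1/i\big),\qquad \|Q_u-Q_1\|_\infty\le\Lambda|u-1| .\tag{5}$$

Finally, for any numbers $x_1,\dots,x_n$,
$$\frac1n\sum_{i\le n}\frac1i\sum_{j\le i}x_j-\frac1n\sum_{j\le n}x_j=\frac1n\sum_{j\le n}c_{nj}x_j,\qquad c_{nj}=\sum_{i=j}^n\frac1i-1 .\tag{6}$$
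These weights sum to zero and are $O(\log n)$. By dominated convergence, $t\mapsto c_{n,\lceil nt\rceil}$ converges in $L_2(0,1)$ to $\log(1/t)-1$, which has mean zero and variance one.

## 3. Quality of the Cumulative Distribution Function Estimate

We first show that a random order of arrival forces a fluctuation of size $\rho_n$. In the next proposition the order is the only source of randomness.

**Proposition 3.** *For each $n$, let $y_1,\dots,y_n$ be a uniformly random ordering of fixed positive numbers with mean one. Define $u_i$, $\hat\kappa_n$ and $\rho_n$ as above, and suppose $\hat\kappa_n\to\infty$. Let $\chi_n:(0,\infty)\to[0,1]$ be non-decreasing and differentiable, with $\chi_n'$ converging locally uniformly to a continuous function $w>0$. Put*
$$\Psi_n=\frac1n\sum_{i=1}^n\big[\chi_n(u_i)-\chi_n(1)\big].$$
*Then $P(|\Psi_n|\le\epsilon_n\rho_n)\to0$ for every sequence $\epsilon_n\to0$.*

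*Proof.* Let $y^*=\max_jy_j$, and note that $\sum_jy_j^2=n^2\rho_n^2$. Passing to subsequences, we may assume $y^*/(n\rho_n)\to\tau$ and $\rho_n\to\rho$, with $\tau,\rho\in[0,1]$.

*Case $\tau=0$.* Since $n^2\rho_n^2\le ny^*$, we have $\rho_n\to0$. For each $\eta>0$, all large $n$ and all $u>0$,
$$|\chi_n(u)-\chi_n(1)-w(1)(u-1)|\le\eta|u-1|+C_\eta|u-1|^{3/2}.$$
By (3), the average of the right side over $u=u_1,\dots,u_n$ has expectation at most $C(\eta\rho_n+C_\eta\rho_n^{3/2})$. With (6) this gives
$$\Psi_n=\frac{w(1)}n\sum_jc_{nj}(y_j-1)+o_P(\rho_n).$$

We apply Hájek's theorem [12, section V.1.6]. Suppose the scores converge in $L_2(0,1)$ to a function of variance one, and the $x_j$ are randomly ordered constants with sum zero and $\max x_j^2/\sum x_j^2\to0$. The theorem states that $\sum c_{nj}x_j/(\sum x_j^2)^{1/2}$ is then asymptotically standard normal.

Here $x_j=y_j-1$, so $\max|x_j|\le y^*$ and $\sum x_j^2=n(\hat\kappa_n-1)\sim n^2\rho_n^2$. Thus $\Psi_n/\rho_n$ has a non-degenerate normal limit, which proves the claim in this case.

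*Case $\tau>0$.* Mark one copy of $y^*$, let $J$ be its position, and let $y_1',\dots,y_{n-1}'$ be the other values in order of arrival. Then $J$ is uniform and independent of $y'$. Condition on $y'$ and write $\Psi_n=\Psi(J)$.

Moving $y^*$ from position $j$ to position $j+1$ changes only $u_j$. Hence
$$\Psi(j)-\Psi(j+1)=\frac1n\Big[\chi_n(u_j^*)-\chi_n\Big(u_j^*-\frac{y^*-y_j'}j\Big)\Big]\ge0,\qquad u_j^*=\frac{y_1'+\dots+y_{j-1}'+y^*}j .$$

Fix $\eta\in(0,1)$ and consider $j\ge\eta n$. Then $u_j^*\le1/\eta$. There is also a constant $u_0>0$ such that, with probability tending to one, $u_j^*\ge u_0$ for all such $j$. If $\rho>0$, this follows from $u_j^*\ge y^*/n\to\tau\rho$. If $\rho=0$, it follows from $u_j^*\ge u_j$ and (3). This event depends only on $y'$, and we work on it.

At most $4n^2\rho_n^2/y^{*2}=O(1)$ of the $y_j'$ exceed $y^*/2$. For every other $j\ge\eta n$ and large $n$, we have $(y^*-y_j')/j\ge\tau\rho_n/4$. Since $\chi_n'$ is bounded away from zero on $[u_0/2,1/\eta]$, these $j$ satisfy
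$$\Psi(j)-\Psi(j+1)\ge c\rho_n/n$$
with $c>0$ independent of $n$.

The values of $J$ with $|\Psi(J)|\le\epsilon_n\rho_n$ therefore form an interval of at most $\eta n+O(1)+2\epsilon_nn/c$ points. Let $n\to\infty$ and then $\eta\to0$. ∎

For lighter tails we use an expansion of $G_n$. When $\sigma<\infty$, write $\xi_i=(X_i-\mu)/\sigma$ and $T(z)=F(\mu+\sigma z)$.

**Proposition 4.** *Suppose $E|X|^q<\infty$ for some $q>2$. Then*
$$\sup_z\big|G_n(z)-\bar T_n(z)-(F_n-F)(\mu+\sigma z)\big|=o_P(n^{-1/2}).$$

*Proof.* We may take $q\le8/3$. Put $\theta=1-2/q\le1/4$. The Marcinkiewicz–Zygmund strong law gives
$$|m_i-\mu|+|s_i-\sigma|=o(i^{-\theta})\quad\text{almost surely},\tag{7}$$
so $\|T_i-T\|_\infty=o(i^{-\theta})$ by (4).

Let $d_i(z)=\mathbf 1\{Z_i\le z\}-\mathbf 1\{\xi_i\le z\}$. Then
$$\bar d_i(z):=E[d_i(z)\mid\mathcal E_i]=F_i(m_i+s_iz)-F_i(\mu+\sigma z),\qquad E[d_i(z)^2\mid\mathcal E_i]=|\bar d_i(z)| .$$
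By asymptotic equicontinuity of the empirical process, $\sqrt i\,\|\bar d_i-(T_i-T)\|_\infty\to0$ in probability. By DKW this also holds in $L_1$. Therefore
$$\Big\|\frac1n\sum_i\bar d_i-(\bar T_n-T)\Big\|_\infty=o_P(n^{-1/2}),\qquad \sum_i\|\bar d_i\|_\infty=o_P(n^{1-\theta}).$$

Freedman's inequality [13] states that a martingale $M$ with increments bounded by $2$ and predictable variation $V$ satisfies $P(|M|\ge x,\ V\le v)\le2e^{-x^2/(2v+4x)}$. Apply it in reverse time to $\sum_i(d_i-\bar d_i)(z)$, with $x=n^{1/2-\theta/4}$ and $v=n^{1-\theta}$. The bound is at most $2\exp(-n^{\theta/2}/6)$. A union bound proves the proposition on the grid $n^{-1}\mathbb Z\cap[-n,n]$.

Each cell of this grid, including the two unbounded cells, has mass $O(1/n)$ under $\bar T_n$ and $T$. So $\bar T_n+(F_n-F)(\mu+\sigma\,\cdot)$ oscillates by $o_P(n^{-1/2})$ on the cells, uniformly. Monotonicity of $G_n$ extends the bound to all $z$. ∎

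Let $\bar m_n=n^{-1}\sum_im_i$ and $\bar s_n=n^{-1}\sum_is_i$. If $EX^4<\infty$, Taylor's formula and the law of the iterated logarithm give $s_i-\sigma=\frac\sigma{2i}\sum_{j\le i}(\xi_j^2-1)+o(i^{-1/2})$ almost surely. By (6),
$$\sqrt n\,(\bar m_n-m_n,\ \bar s_n-s_n)=\frac\sigma{\sqrt n}\sum_jc_{nj}\Big(\xi_j,\ \frac{\xi_j^2-1}2\Big)+o(1).\tag{8}$$
By Lindeberg's theorem this vector is asymptotically normal, with the covariance of $\sigma(\xi,(\xi^2-1)/2)$. Since $\sum_jc_{nj}=0$, it is asymptotically independent of $n^{-1/2}\sum_j[g(X_j)-Eg(X)]$ for every bounded $g$.

We can now prove the main result.

**Theorem 1.** *Under* (A),
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ P\Big(\inf_{0\le N\le\infty}\|\hat F_N-F\|_\infty\le c\sqrt{\hat\kappa_n/n}\Big)=0 .$$
*If $\sigma<\infty$, the same holds with $\big(\int(\hat F_N-F)^2(1+|x|)^{-3}dx\big)^{1/2}$ in place of the uniform error.*

*Proof. Step 1: one test function serves for all $N$.* If $\sigma<\infty$, put $k_n=0$, $\psi=\psi_0$ and $b=\sigma$. If $\sigma=\infty$, choose $a$ with $F(\mu+a)-F(\mu-a)\ge3/4$, and put $b=16a$, $k_n=\lfloor s_n^2/b^2\rfloor$ and $\psi=\psi_\infty$. In both cases, almost surely,
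$$b_n:=s_n/\sqrt{k_n+1}\to b,\qquad \psi_{k_n}'\to\psi'\ \text{ in }L_1 .$$

We claim that for every $k\le k_n$,
$$\inf_Ne_n(N)\ge\min\Big\{\frac18,\ \frac12\Big|\int\phi_k\,d(G_n-T_n)\Big|\Big\}.\tag{9}$$
Suppose $e_n(N)\le1/8$. We first check that $N\ge4k_n$, which needs proof only when $\sigma=\infty$ and $N<\infty$. The function $\hat F_N$ rises by at least $1/2$ across $[\mu-a,\mu+a]$. By Cauchy–Schwarz its derivative is at most $\|K_N\|_\infty/s_n\le\sqrt{2N+1}/s_n$. Hence $2N+1\ge s_n^2/(16a^2)\ge16k_n$, and so $N\ge4k_n$.

Proposition 1 now gives $\int\phi_k\,d\hat G_N=\int\phi_k\,dG_n$. Therefore
$$\int\phi_k\,d(G_n-T_n)=-\int\phi_k'\,(\hat G_N-T_n)\,dz,$$
and (9) follows from $\|\phi_k'\|_1=2$.

If $\sigma<\infty$, this identity holds with $k=0$ for every $N$. By Cauchy–Schwarz its modulus is then at most the weighted $L_2$ error times an almost surely bounded factor. It thus suffices to prove the assertion of the theorem for $|\Delta_n|$, where
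$$\Delta_n=\int\phi\,d(G_n-T_n),\qquad\phi=\phi_{k_n}.$$

*Step 2: the case $EX^4=\infty$.* The function $\phi$ is $\mathcal E_n$-measurable. So the variables $\phi(Z_i)-E[\phi(Z_i)\mid\mathcal E_i]$ are reverse martingale differences bounded by one. Moreover,
$$\Big|E[\phi(Z_i)\mid\mathcal E_i]-\int\phi\,dT_i\Big|\le2\|F_i-F\|_\infty .$$
With DKW this gives $\int\phi\,d(G_n-\bar T_n)=O_P(n^{-1/2})$. Define
$$\chi_n(u)=\int\phi\,dQ_u=\int\psi_{k_n}\Big(\frac{x-m_n}{b_n\sqrt u}\Big)f(x)\,dx .$$
By (3), (5) and Proposition 2,
$$\Delta_n=\frac1n\sum_i[\chi_n(u_i)-\chi_n(1)]+O_P\Big(\frac{1+s_n}{\sqrt n}\Big)=\Psi_n+o_P(\rho_n).$$

The function $\chi_n$ takes values in $[0,1]$, and
$$\chi_n'(u)=\frac1{2u}\int|x-m_n|f(x)\,\Big|\psi_{k_n}'\Big(\frac{x-m_n}{b_n\sqrt u}\Big)\Big|\frac{dx}{b_n\sqrt u}.$$
By (A), $|x-m_n|f(x)$ converges uniformly to the bounded function $|x-\mu|f(x)$. Translations and dilations act continuously on $L_1$. Hence, almost surely, $\chi_n'$ converges locally uniformly to the same expression with $(\mu,b,\psi)$ in place of $(m_n,b_n,\psi_{k_n})$. This limit is continuous, and it is positive because $\psi'\ne0$ almost everywhere.

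Given $\mathcal E_n$, the function $\chi_n$ and the unordered values $y_j$ are fixed. Proposition 3 shows that $P(|\Psi_n|\le\epsilon_n\rho_n\mid\mathcal E_n)\to0$ almost surely, for every sequence $\epsilon_n\to0$. Taking expectations finishes this case.

*Step 3: the case $EX^4<\infty$.* Here $\hat\kappa_n$ converges and $\phi=\phi_0$. The function $\Gamma(m,s)=E\phi_0((X-m)/s)$ is smooth. By Proposition 4, Taylor's formula and (7) with $\theta=1/4$,
$$\Delta_n=\frac1n\sum_i[\phi_0(\xi_i)-E\phi_0(\xi)]+\nabla\Gamma(\mu,\sigma)\cdot(\bar m_n-m_n,\ \bar s_n-s_n)+o_P(n^{-1/2}).$$
By (8), $\sqrt n\,\Delta_n$ has a normal limit with variance at least $\operatorname{Var}\phi_0(\xi)>0$. ∎

The lower bound is attained.

**Theorem 2.** *Under* (A), *$\|\hat F_N-F\|_\infty=O_P(\sqrt{\hat\kappa_n/n})$ in each of the following cases:*

- (a) *$N=\infty$;*
- (b) *$N\ge N_0(n)$, for a finite deterministic sequence $N_0(n)$ depending on $f$;*
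- (c) *$\sigma<\infty$, $(x-\frac d{dx})^rf\in L_2(\mathbb R)$ in the weak sense for an integer $r\ge1$, and $N=N(n)\ge n^{2/(2r-1)}$ is deterministic.*

*Proof.* We prove (a) here, and (b) and (c) in appendix A. Let $B_l=\{i\le n:2^l\le i<2^{l+1}\}$ and $\delta_l=\max_{i\in B_l}\|T_i-T_n\|_\infty$. For $i\in B_l$,
$$\mathbf 1\{F(X_i)<T_n(z)-\delta_l\}\le\mathbf 1\{Z_i\le z\}\le\mathbf 1\{F(X_i)\le T_n(z)+\delta_l\}.\tag{10}$$
Summing over $i$ gives
$$n\|G_n-T_n\|_\infty\le\sum_l2^l\delta_l+\sum_l\sup_{0\le t\le1}\Big|\sum_{i\in B_l}\big(\mathbf 1\{F(X_i)\le t\}-t\big)\Big| .$$
By DKW, the last sum has expectation $O(\sqrt n)$. By (3) and (5), the first is $O_P(\sqrt n\,(1+s_n+\sqrt{\hat\kappa_n}))$. Proposition 2 now gives (a). The same estimate shows that
$$\|\bar T_n-T_n\|_\infty=O_P(\rho_n).\tag{11}$$
∎

**Theorem 3.** *Assume* (A). *There is a choice of $N=N(n)$ for which*

- (i) *$\|\hat F_N-F\|_\infty\to0$ in probability, if and only if $X$ is in the DAN;*
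- (ii) *$\|\hat F_N-F\|_\infty\to0$ almost surely, if and only if $EX^2<\infty$;*
- (iii) *$\|\hat F_N-F\|_\infty=O_P(n^{-1/2})$, if and only if $EX^4<\infty$.*

*When the condition holds, a finite deterministic $N(n)$ suffices. When it fails, no data-dependent choice succeeds.*

*Proof.* Parts (i) and (iii) follow from Theorems 1 and 2 and Proposition 2.

For (ii), suppose first that $\sigma<\infty$. Then $\|T_i-T\|_\infty\to0$ almost surely. The comparison (10) and the Glivenko–Cantelli theorem give $e_n(\infty)\to0$ almost surely. By (14) below and the Borel–Cantelli lemma, the same holds for $N=N_0(n)$.

Now let $\sigma=\infty$. Kesten's theorem [11] states that i.i.d. non-negative variables $Y_i$ with infinite mean satisfy $\limsup_nY_n/\sum_{i<n}Y_i=\infty$ almost surely. Taking $Y_i=X_i^2$, we find on almost every path a subsequence with $s_n/s_{n-1}\to\infty$.

Suppose that $\inf_Ne_n(N)\to0$ on such a path. Along the subsequence $k_{n-1}\le k_n$, so (9) applies to $\phi=\phi_{k_{n-1}}$ at both times $n-1$ and $n$. Since $|\int\phi\,d(G_n-G_{n-1})|\le1/n$, it follows that $\int\phi\,d(T_n-T_{n-1})\to0$. However,
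$$\int\phi\,dT_{n-1}\to\int\psi_\infty\Big(\frac{x-\mu}b\Big)f(x)\,dx<1,\qquad \int\phi\,dT_n=\int\psi_{k_{n-1}}\Big(\frac{s_{n-1}}{s_n}\cdot\frac{x-m_n}{b_{n-1}}\Big)f(x)\,dx\to1 .$$
This is a contradiction. ∎

**Remark.** Consider the power-law densities $f(x)\propto x^{-\alpha}$, $x\ge x_{\min}>0$, $\alpha>2$, of [1, section 6.1]. They satisfy (A). The classical limit theorems for $\sum X_i^2$ and $\sum X_i^4$ give the order of $\rho_n$ in probability. Theorems 1 and 2 then give the following exact orders.

| Exponent | Smallest uniform error over all $N$ |
|---|---|
| $2<\alpha<3$ | $1$ |
| $\alpha=3$ | $1/\log n$ |
| $3<\alpha<5$ | $n^{-(\alpha-3)/(\alpha-1)}$ |
| $\alpha=5$ | $\sqrt{(\log n)/n}$ |
| $\alpha>5$ | $n^{-1/2}$ |

For the unstandardised estimator, [1] states a mean squared error of $O(n^{-2/3})$ when $\alpha>2$ and of $O(n^{-4/5})$ when $\alpha>3$. With online standardisation, uniform consistency fails for $\alpha<3$. For $3<\alpha<13/3$, the weighted form of Theorem 1 rules out any bound $E|\hat F_N(x)-F(x)|^2\le C(1+|x|)n^{-4/5}$ valid for all real $x$.

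## 4. Quality of the Quantile Estimate

To isolate the effect of standardising, we work in this section with the untruncated estimator. Let $x_p$ be the $p$-th quantile of $F$, with $0<p<1$, and let $\hat z_p=\inf\{z:G_n(z)\ge p\}$. We compare
$$\hat x_p=m_n+s_n\hat z_p\qquad\text{and}\qquad\check x_p=\bar m_n+\bar s_n\hat z_p .$$
The first is the estimate that the algorithm returns. The second reads the stored values back on their average scale. It needs two more registers and $O(1)$ more work per observation.

**Theorem 4.** *Assume* (A) *and $\sigma<\infty$, and suppose that $f$ is positive and Lipschitz in a neighbourhood of $x_p$. Put $z_p=(x_p-\mu)/\sigma$.*

(a) *If $EX^4<\infty$, with skewness $\gamma$ and kurtosis $\kappa$, then $\sqrt n(\hat x_p-x_p)$ is asymptotically centred normal with variance*
$$\frac{p(1-p)}{f(x_p)^2}+\sigma^2\Big(1+\gamma z_p+\frac{\kappa-1}4z_p^2\Big).$$

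(b) *If $E|X|^{8/3}<\infty$, then $\sqrt n(\check x_p-x_p)$ is asymptotically centred normal with variance $p(1-p)/f(x_p)^2$, as for the sample quantile.*

(c) *The order $8/3$ in* (b) *cannot be lowered. For the power law with $3<\alpha<11/3$ and $x_p\ne\mu$, we have $\sqrt n\,|\check x_p-x_p|\to\infty$ in probability.*

*Proof.* Proposition 4 applies in all three cases, so $\hat z_p\to z_p$ and $\check x_p\to x_p$ in probability. Put $t_i=m_i+s_i\hat z_p$, whose average is $\check x_p$. Since $G_n(\hat z_p)=p+O(1/n)$, Proposition 4 and equicontinuity of the empirical process give
$$p=F(\check x_p)+(F_n-F)(x_p)+U_n+o_P(n^{-1/2}),\tag{12}$$
where
$$U_n=\frac1n\sum_i\big[F(t_i)-F(\check x_p)-f(\check x_p)(t_i-\check x_p)\big].$$
All but $O_P(1)$ of the $t_i$ lie in any fixed neighbourhood of $x_p$. The exceptional terms contribute $O_P(1/n)$ to $U_n$.

If $E|X|^{8/3}<\infty$, then (7) with $\theta=1/4$ gives
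$$|U_n|\le\frac Cn\sum_i(t_i-\mu-\sigma\hat z_p)^2+O_P(1/n)=o_P(n^{-1/2}).$$
Hence $\check x_p-x_p=-(F_n(x_p)-p)/f(x_p)+o_P(n^{-1/2})$, which proves (b).

For (a), write $\hat x_p=\check x_p-(\bar m_n-m_n)-\hat z_p(\bar s_n-s_n)$ and apply (8). The added term is asymptotically independent of $\check x_p$, and it contributes the variance $\sigma^2\operatorname{Var}(\xi+z_p(\xi^2-1)/2)$.

For (c), $f'$ is negative and bounded away from zero near $x_p$. Thus, with probability tending to one,
$$-U_n\ge\frac cn\sum_{n/2\le i\le n}(t_i-\check x_p)^2-O_P(1/n).$$
Put $\beta=(\alpha-3)/(\alpha-1)<1/4$. The variable $X^2$ has tail index $(\alpha-1)/2\in(1,2)$. By the stable functional limit theorem, $n^\beta(s_{\lfloor nt\rfloor}-\sigma)$ converges on $[1/2,1]$, in the Skorokhod topology, to $S(t)/t$ for a non-degenerate stable process $S$. On the same interval $n^\beta(m_{\lfloor nt\rfloor}-\mu)\to0$ uniformly.

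It follows that $n^{2\beta-1}\min_v\sum_{n/2\le i\le n}(t_i-v)^2$ converges in law to
$$z_p^2\min_v\int_{1/2}^1\big(S(t)/t-v\big)^2dt,$$
which is almost surely positive. Since $2\beta<1/2$, we obtain $\sqrt n|U_n|\to\infty$ in probability. Equation (12) and the boundedness of $f$ give (c). ∎

The table evaluates the variance in (a), relative to that of the sample quantile, for the distribution families and levels used in the simulations of [1]. For $\check x_p$ every entry equals one.

| Distribution | $p=0.5$ | $p=0.9$ | $p=0.99$ |
|---|---|---|---|
| Normal | 1.64 | 1.62 | 1.27 |
| Chi-squared, five degrees of freedom | 1.59 | 1.70 | 1.28 |
| Exponential | 1.57 | 1.78 | 1.35 |

## 5. Conclusion

Under condition (A), the Hermite CDF estimator with online standardisation behaves, at best, as if it had $n/\hat\kappa_n$ observations. Adding terms cannot improve this order. Consistency, strong consistency and the root-$n$ rate therefore each require a tail condition that the empirical distribution function does not need.

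The limitation belongs to the algorithm and not to the estimation problem. For the untruncated quantile estimate, averaging the location and scale restores full efficiency under a moment of order $8/3$ and local regularity of the density. We have not extended Theorem 4 to finite $N$, and we have not treated the exponentially weighted algorithm of [1].

## Appendix A. Truncating the Expansion

Put $\nu=2N+1$, $\epsilon=\nu^{-1/2}$ and $I_k(z)=\int_{-\infty}^zh_k$. For a function $D$ of bounded variation define
$$\mathcal S_ND=\sum_{k\le N}\Big(\int h_k\,dD\Big)I_k,$$
so that $\hat G_N=\mathcal S_NG_n$. We use the Hilbert norm
$$[D]^2=\epsilon^{-2}\int_0^\epsilon\|D(\cdot+t)-D\|_2^2\,dt+\int(1+|z|)D(z)^2\,dz .$$
The first estimate below is classical. We include a proof for completeness.

**Proposition 5.** *For $N\ge1$, $\|I_N\|_\infty\le C\nu^{-1/4}$.*

*Proof.* Write $h=h_N$. By parity it suffices to bound integrals of $h$ over subintervals of $[0,\infty)$. Differentiating, and using (1) and the differential equation, we find
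$$h'(x)^2+(\nu-x^2)h(x)^2=2\int_x^\infty yh(y)^2dy=K_N(x)+K_{N-1}(x)\le2K_N(x).$$
Mehler's formula gives $\sum_ke^{-t(2k+1)}h_k(x)^2=(2\pi\sinh2t)^{-1/2}e^{-x^2\tanh t}$. Since $t-\tanh t\le t^3/3$,
$$K_N(x)\le Ct^{-1/2}e^{(\nu-x^2)\tanh t},\qquad0<t\le\nu^{-1/3}.$$

On an interval where $v\le\nu-x^2\le2v$, with $v\ge\nu^{1/3}$, take $t=1/v$. This gives $|h'|\le Cv^{1/4}$. By the second mean value theorem,
$$\Big|\int h\Big|=\Big|\int\frac{h''}{\nu-x^2}\Big|\le Cv^{-3/4}.$$
The sum of these bounds over $v=2^l\nu^{1/3}$, $l\ge0$, is $O(\nu^{-1/4})$.

On the interval where $j-1\le(x^2-\nu)\nu^{-1/3}\le j$, with $j\ge0$, take $t=\nu^{-1/3}$. There $\int yh^2\le C\nu^{1/6}e^{-j/2}$ and $\int dy/y\le C\nu^{-2/3}$. Cauchy–Schwarz gives $\int|h|\le C\nu^{-1/4}e^{-j/4}$, and we sum over $j$. ∎

**Proposition 6.** *If $D$ has bounded variation, $[D]<\infty$ and $N\ge1$, then $\|\mathcal S_ND\|_\infty\le\|D\|_\infty+C[D]$.*

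*Proof.* Let $\Pi_N$ be the orthogonal projection onto the span of $h_0,\dots,h_N$, and put $D_k=\langle D,h_k\rangle$. Integration by parts and (1) give
$$\mathcal S_ND=\Pi_ND+\sqrt{\tfrac{N+1}2}\,\big(D_{N+1}I_N+D_NI_{N+1}\big).$$

Let $\bar D(z)=\epsilon^{-1}\int_0^\epsilon D(z+t)\,dt$ and $g=\bar D/(1+\epsilon|z|)$. Each of
$$\|D-\bar D\|_2,\qquad\epsilon\|\bar D'\|_2=\|D(\cdot+\epsilon)-D\|_2,\qquad\|\min(1,\epsilon|z|)D\|_2,\qquad\epsilon\|D\|_2$$
is at most $2\sqrt\epsilon\,[D]$. For the second, split the shift as $t+(\epsilon-t)$ and average over $t$. Hence
$$\|g\|_\infty\le\|D\|_\infty,\qquad\|D-g\|_2+\epsilon\|g\|_W\le C\sqrt\epsilon\,[D].$$

By (2), the function $v=\Pi_ND-g=\Pi_N(D-g)-(g-\Pi_Ng)$ satisfies $\|v\|_2\le C\sqrt\epsilon\,[D]$ and $\|v'\|_2\le C[D]/\sqrt\epsilon$. So $\|v\|_\infty\le C[D]$. Also by (2), $|D_N|+|D_{N+1}|\le C\sqrt\epsilon\,[D]$. Proposition 5 then bounds the remaining term by $C[D]$. ∎

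*Proof of Theorem 2(b) and (c).* Let $H$ be a CDF whose density satisfies $\sum_k(2k+1)^r\langle H',h_k\rangle^2\le M^2$. Apply Carlson's inequality $\|v\|_1^2\le2\pi\|v\|_2\|zv\|_2$ to $v=H'-\Pi_NH'$. With (2) this gives $\|\mathcal S_NH-H\|_\infty\le CM\nu^{1/4-r/2}$. Writing $D=G_n-H$, Proposition 6 yields
$$\|\hat G_N-G_n\|_\infty\le2\|D\|_\infty+C[D]+CM\nu^{1/4-r/2}.\tag{13}$$

For (b), fix $n$ and the sample. Let $H$ be the convolution of $G_n$ with a smooth density whose support is so short that $\|D\|_\infty\le1/n$ and $\int(1+|z|)D^2\le1/n$. The function $D$ is compactly supported and piecewise smooth, with $n$ jumps of size $1/n$. Hence $\|D(\cdot+t)-D\|_2^2\sim t/n$ as $t\to0$.

By (13), $\limsup_{N\to\infty}\|\hat G_N-G_n\|_\infty\le C_0n^{-1/2}$ almost surely, with $C_0$ absolute. We can therefore choose a deterministic $N_0(n)$ with
$$P\Big(\sup_{N\ge N_0(n)}\|\hat G_N-G_n\|_\infty>2C_0n^{-1/2}\Big)\le n^{-2}.\tag{14}$$
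Together with (a), this proves (b).

For (c), take $H=\bar T_n$. By (1), the smoothness assumption is equivalent to $\sum_k(2k+1)^r\langle f,h_k\rangle^2<\infty$, and this sum is comparable to $\sum_{j+l\le r}\|x^jf^{(l)}\|_2^2$. Almost surely the pairs $(m_i,s_i)$ stay in a compact subset of $\mathbb R\times(0,\infty)$. So $M$ is bounded in $n$, and the last term of (13) is $O(n^{-1/2})$. By (a) and (11), $\|D\|_\infty=O_P(\rho_n)$.

It remains to bound $[D]$. We have
$$D(z)=\frac1n\sum_i\big[\mathbf 1\{Z_i\le z\}-F_i(m_i+s_iz)\big]+\frac1n\sum_i(F_i-F)(m_i+s_iz).$$
The terms of the first sum are reverse martingale differences, so they are orthogonal for the norm $[\,\cdot\,]$ in expectation. Each is the conditionally centred version of $\mathbf 1\{Z_i\le z\}-\mathbf 1\{0\le z\}$, whose squared norm is at most $1+|Z_i|+Z_i^2/2$. Since $E[Z_i^2\mid\mathcal E_i]\le1$, the first average has norm $O_P(n^{-1/2})$.

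For the second average, work on the event that $|m_i|\le A$ and $1/A\le s_i\le A$ for all $i$. Its probability tends to one as $A\to\infty$. On this event the squared norm of the $i$-th term is at most
$$C_A\Big\{\epsilon^{-2}\int_0^{A\epsilon}\big\|(F_i-F)(\cdot+t)-(F_i-F)\big\|_2^2\,dt+\int(1+|x|)(F_i-F)^2dx\Big\}.$$
The squared $L_2$ norm inside the first integral has expectation at most $t/i$. The second integral has expectation $i^{-1}\int(1+|x|)F(1-F)\,dx$, which is $O(1/i)$ because $\sigma<\infty$. By the triangle inequality, the second average also has norm $O_P(n^{-1/2})$. Now (13) and (a) give (c). ∎
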